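# DOUBLY EXPONENTIAL STALLING OF THE SIMPLEX METHOD WITH PARTIAL PRICING AND RANDOM TIE-BREAKING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The following question is answered, in the worst case over entering rules:

"If every tie for the leaving variable in the simplex method is settled by a fresh uniform draw, how long can the method be expected to stay at one vertex?"

The answer is $2^{2^{\Theta(n)}}$ steps for a program with $n$ variables. The lower bound holds for the largest-coefficient rule with a cyclic form of partial pricing. With that entering rule, the same programs require exponentially many degenerate steps under every method of breaking ties. For maximal flows, the expected stay is polynomial under every entering rule.

---

Fulkerson and Dantzig [1] give two ways of handling ties in their computation of maximal flows. One may perturb the capacities, or one may draw lots among the tied arcs. They prove that drawing lots terminates with probability one, and advise against perturbation. The same device is offered for general linear programs in [2].

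Their proof waits until the draws happen to imitate an entire perturbed computation. Such a computation may be exponentially long, so the resulting estimate is doubly exponential. We show that for general linear programs this estimate has the right form. There is, for instance, a program with 34 equations and 169 variables on which the method with partial pricing and random ties makes more than $10^{533}$ degenerate steps on average. The program has fewer than $10^{51}$ bases, and the perturbed method visits none twice.

Section I describes the programs and section II proves the lower bound. Section III gives upper bounds for arbitrary vertices, for optimal vertices, and for the networks of [1].

Exponential stalling under particular leaving rules was shown by Avis and Chvátal [3] and Cunningham [4]. Lower bounds for random *entering* rules appear in [5]. In these results no basis is repeated, so the number of bases limits the number of steps. The closest result we know is due to Morris [6], who shows that random pivoting on a P-matrix complementarity problem can take factorially many steps, more than there are bases. We know of no earlier doubly exponential lower bound for a terminating simplex method. If entering and leaving variables may both be chosen freely, a linear number of degenerate steps suffices to leave a nonoptimal vertex [7].

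## I. Description of the Example

Consider maximizing $\sum c_qx_q$ subject to $\sum a_qx_q=b$ and $x\ge0$, with $d$ independent equations and $n$ variables. At a feasible basis, the *direction* of a nonbasic column $q$ is the solution of $\sum a_iz_i=0$ with $z_q=1$ and all other nonbasic components zero. Its *reduced profit* is

$$r_q=c\cdot z=c_q-y\cdot a_q,$$

where $y$ is the price vector of the basis. The column is *improving* if $r_q>0$.

When $q$ enters, the *tied* columns are the basic columns with $x_i=0$ and $z_i<0$. If there are any, one of them leaves and the step is degenerate. A maximal run of degenerate steps is a *stall*. The *random rule* draws the leaving column uniformly from the tied columns, afresh at each step.

By *partial pricing* we mean the following version of a familiar procedure (see [8]). The columns are divided into sections, arranged in a cycle. As long as the current section contains an improving column, one with largest reduced profit in that section enters. When it contains none, the next section becomes current.

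The example is built from the cube of Klee and Minty [9]. To see what ties do to this cube, take right-hand side zero, the unit columns $S_1,S_2,S_3$ with profit 0, and the columns $X_1=(1,2,2)$ and $X_2=(0,1,2)$ with profit 1. Let the improving column with lowest subscript enter.

| Basis | Entering column | Tied columns | Choice that stays on the cube |
|---|---|---|---|
| $S_1S_2S_3$ | $X_1$ | $S_1,S_2,S_3$ | $S_1$ |
| $X_1S_2S_3$ | $X_2$ | $S_2,S_3$ | $S_2$ |
| $X_1X_2S_3$ | $S_1$ | $X_1,S_3$ | $X_1$ |

The random rule follows this path with probability $1/12$. For a large cube the probability is doubly exponentially small. Ordinarily this does no harm, since a departure from the path can be a short cut.

We shall make every departure useless. Three cubes are joined in a ring. A departure in one cube causes the preceding cube to be cleared, and a new attempt then begins in the following cube. The stall can end only after some attempt has followed the whole path.

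**The columns.** Fix $k\ge2$. There are three *blocks*, numbered modulo 3, each with $k+1$ equations whose right-hand sides are zero. Put

$$\beta=(3,3^2,\dots,3^{k+1}),\qquad \varepsilon=\frac1{10(k+1)3^{k+1}}.$$

Each block has columns of the following types.

| Type | Entries $\bar a$ in its own block | Yield $u$ | Profit |
|---|---|---|---|
| $S_l$, $1\le l\le k+1$ | $e_l$ | $0$ | $0$ |
| $X_l$, $1\le l\le k$ | $e_l+2(e_{l+1}+\dots+e_{k+1})$ | $\varepsilon$ | $\varepsilon$ |
| $X_{k+1}$ | $e_{k+1}$ | $\varepsilon/2$ | $\varepsilon/2$ |
| $N$ | $-\beta$ | $0$ | $-1$ |
| $T$ | $-\beta$ | $M$ | $M$ |

A column with yield $u$ has entries $-u\beta$ in the equations of the next block, and zeros in those of the preceding block. Here

$$M=2D^2/\varepsilon+2,$$

where the integer $D$ bounds the absolute values of all subdeterminants of the vectors $\bar a$. We call $l$ the *level* of $S_l$ and $X_l$. Superscripts indicate blocks.

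**The sections.** A *copy of weight* $w$ of a column is obtained by multiplying its entries and its profit by $w>0$. Its reduced profit is then multiplied by $w$ as well. Weights affect which column enters, but not the prices or the sets of tied columns.

Choose $G\ge2$ larger than the ratio of any two positive reduced profits of unweighted columns, at any basis of the three blocks together. By Cramer's rule and Hadamard's inequality, $D$ and $G$ can be chosen with polynomially many digits. The program consists of the copies in six sections, taken in the order $C_0,R_0,C_1,R_1,C_2,R_2$:

- $C_j$ contains $S^j_l$ and $X^j_l$ with weight $1+(k-l)/(4k)$, for $1\le l\le k$, and $X^j_{k+1}$ with weight $3/2$.
- $R_j$ contains $N^{j-1}$ and all the $S^{j-1}_l$ with weight 1, and $T^j$ with weight $G$.
- Each of $C_j$ and $R_j$ also contains its own copies of all the $S^{j+1}_l$, with weight $G^2$.

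To bound the feasible region, add the equation $x_0+\sum_qx_q=1$, where $x_0$ has profit zero and belongs to any section. The program now has $3k+4$ equations and $15k+19$ variables.

Start in section $C_0$, with the basis formed by $x_0$ and one copy of every $S^j_l$. This vertex is not optimal: one unit of $T^0$, together with amounts $\beta$ of the $S^0_l$ and $M\beta$ of the $S^1_l$, satisfies the block equations and has profit $M$.

Throughout the first stall, $x_0=1$ is basic and the added equation has price zero. We may therefore ignore both.

## II. Proof of the Lower Bound

**Theorem 1.** *Apply partial pricing to the program of section I, from the start specified there.*

*(a) Whatever rule chooses the leaving columns, the first stall has at least $2^k-1$ steps.*

*(b) Under the random rule its expected length is at least $(k+1)^{2^{k-1}}$. The probability that it has at most $t$ steps is at most $t\,(k+1)^{-2^{k-1}}$.*

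We identify copies with their types. Reduced profits are unweighted unless we say otherwise.

Let $y^j$ be the prices of block $j$, and put $p_j=1+\beta\cdot y^j$. For the columns of block $j$,

$$r_q=u_qp_{j+1}-\bar a_q\cdot y^j\quad(q\ne N),\qquad r_N=\beta\cdot y^j-1. \tag{1}$$

A *block basis* is a set of $k+1$ columns of one block whose vectors $\bar a$ are independent. It is *idle* if it uses only the types $S_l$ and $N$. There are two kinds of idle basis.

- A *clear* basis consists of all the $S_l$. It has $y^j=0$ and $p_j=1$.
- A *negative* basis consists of $N$ and all the $S_l$ except one, say $S_g$. It has $y^j=e_g/\beta_g$ and $p_j=2$.

In neither case is any $S_l$ improving.

Call a basis of the whole system *$j$-layered* if it consists of three block bases and that of block $j+1$ is idle. Idle columns have no yield, so its matrix is block triangular.

Let $z$ be the direction, at such a basis, of a column $q$ in block $i\in\{j-1,j\}$. If $i=j$, then $z$ vanishes on block $j-1$. In either case $\sum z_h\bar a_h=0$ over the columns of block $i$. Write $\theta_{j-1}$ and $\theta_j$ for the sums $\sum u_hz_h$ over blocks $j-1$ and $j$. Summing (1) over block $i$ with multipliers $z_h$ gives

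$$r_q=p_{i+1}\theta_i-z_{N^i}. \tag{2}$$

The first lemma disposes of ties in the idle block.

**Lemma 1.** *Suppose the basis is $j$-layered, the current section is $C_j$ or $R_j$, and a column $q$ of block $j-1$ or $j$ enters. Let $K$ be the set of tied columns outside block $j+1$, and let $\pi$ be the profit of the part of $z$ outside that block. Assume that $K$ is nonempty and lies in the block of $q$, that $\theta_j\ge0$, and that $\pi>0$ if $\theta_j>0$.*

*Then after one or two degenerate steps, $q$ has replaced a member of $K$ and the basis is again $j$-layered. The only other possible change is that block $j+1$ has become clear. Under the random rule, the replaced member is uniformly distributed on $K$.*

*Proof.* The part of $z$ in block $j+1$ represents the vector $\theta_j\beta$. If that block is clear, or if $\theta_j=0$, none of its columns is tied. Otherwise this part is just $z_N=-\theta_j$, and the tied set is $K\cup\{N^{j+1}\}$. If a member of $K$ leaves, the basis is as asserted.

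Suppose $N^{j+1}$ leaves, and let $S_g^{j+1}$ be the missing unit column. Define $z'$ to agree with $z$ outside block $j+1$, and inside it to have only the components $\theta_j\beta_l$ on the $S_l$. Then $z'$ satisfies the equations. At the new basis it is a positive multiple of the direction of $S_g^{j+1}$, and its profit is $\pi>0$.

The other $S_l^{j+1}$ have reduced profit zero, so the weight $G^2$ makes $S_g^{j+1}$ enter next. The tied set is now exactly $K$, and after this step block $j+1$ is clear. Both draws treat the members of $K$ alike. ∎

We next examine the cube in block $j$. Put $\gamma=\varepsilon p_{j+1}$. At a $j$-layered basis, $0<\gamma\le2\varepsilon$, and hence

$$\gamma\sum_l\beta_l<\tfrac12. \tag{3}$$

Call a level *single* if exactly one of its two columns is basic, and *empty* if neither is.

**Lemma 2.** *Suppose the basis is $j$-layered and block $j$ uses only the types $S_l$ and $X_l$. Then $|y^j_l|\le\gamma$ for all $l$, and one of the following holds in that block.*

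*(i) $S_{k+1}$ is nonbasic, and no $S_l$ or $X_l$ is improving.*

*(ii) $S_{k+1}$ is basic and all levels are single. The reduced profit of $X_{k+1}$ is $\gamma/2$. For $l\le k$, that of the nonbasic column of level $l$ is $\gamma$ if the number of basic $X_i$ with $i\ge l$ is even, and $-\gamma$ otherwise.*

*(iii) $S_{k+1}$ is basic, some level $g$ is empty, and all higher levels are single. Reduced profits are as in (ii) above level $g$, are $\pm\gamma/2$ at level $g$, and are zero below it.*

*Proof.* Drop the superscript and set $\rho_l=\gamma-2\sum_{i>l}y_i$. By (1),

$$r(S_l)=-y_l,\qquad r(X_l)=\rho_l-y_l\quad(l\le k),\qquad r(X_{k+1})=\gamma/2-y_{k+1}.$$

The vector $(0,\dots,0,\gamma/2)$ makes all these expressions vanish except $r(S_{k+1})$, which is negative. If $S_{k+1}$ is nonbasic, this is therefore the price vector, and (i) holds.

If $S_{k+1}$ is basic, then $y_{k+1}=0$ and $\rho_k=\gamma$. Work downward through single levels. A basic $S_l$ gives $y_l=0$ and $\rho_{l-1}=\rho_l$. A basic $X_l$ gives $y_l=\rho_l$ and $\rho_{l-1}=-\rho_l$. In both cases the other column of the level has reduced profit $\rho_{l-1}$. If all levels are single, this gives (ii).

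Otherwise let $g$ be the highest level that is not single. Columns of levels at least $g$ span a space of dimension $k+2-g$, and $k+1-g$ basic columns lie above level $g$. Thus level $g$ is empty. Taking $y_g=\rho_g/2$ and $y_l=0$ for $l<g$ makes all reduced profits below level $g$ vanish. These are consequently the prices, and (iii) holds. In every case $|y_l|\le\gamma$. ∎

*Phase $j$* consists of a visit to $C_j$ and the following visit to $R_j$. Say that it *begins properly* if the basis is $j$-layered and block $j$ is also idle. The first phase begins properly.

Say that the phase *succeeds* if, when $C_j$ is exhausted, all levels of block $j$ are single. Let $s(v)$ be the number of ones in the binary expansion of $v$, and put

$$P=\prod_{v=1}^{2^k-1}\frac1{s(v)+1}.$$

**Lemma 3.** *Suppose phase $j$ begins properly. Then all steps in $C_j$ are degenerate, and on leaving $C_j$ the basis is $j$-layered and $T^j$ is nonbasic. Success requires at least $2^k-1$ steps. Under the random rule its probability, given the past, is at most $P$.*

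*Proof.* First suppose block $j$ begins clear. The vectors $\bar a$ of the $S_l$ and $X_l$ are nonnegative and nonzero. Hence, when one of them enters a block basis of such columns, some column of that block is tied. By (2), $\pi=\theta_j=r_q/p_{j+1}>0$. Thus Lemma 1 applies to every exchange.

Now compare weighted reduced profits in Lemma 2. A column with reduced profit $\gamma$ has weighted value at least $\gamma$, and among these the lowest level has the largest value. In cases (ii) and (iii), $X_{k+1}$ has weighted value $3\gamma/4$. In case (iii), a column of level at most $g$ has weighted value less than $5\gamma/8$.

It follows that in case (iii) the entering column lies above level $g$, which stays empty. In case (i) the section is exhausted. So once there is an empty level, the phase cannot succeed.

In case (ii), put $\delta_l=1$ if level $l\le k$ has an improving column, and $\delta_l=0$ otherwise. Let $v=\sum\delta_l2^{l-1}$. Initially $v=2^k-1$. While $v>0$, the entering column has the lowest level $l$ with $\delta_l=1$. If its partner at that level leaves, the digits $\delta_1,\dots,\delta_l$ are reversed, and $v$ decreases by one. Any other choice in the block empties a level.

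To count the choices, let $F_i=\sum_{h\le i}z(X_h)$. For $i>l$, equation $i$ shows that the basic column of level $i$ has component $-2F_{i-1}$. Hence $F_i=F_{i-1}$ if $S_i$ is basic, and $F_i=-F_{i-1}$ if $X_i$ is basic. Since $\gamma=r_q=\gamma F_k$, we have $F_k=1$. Therefore, for $l<i\le k$, we have $F_{i-1}=1$ if $\delta_i=1$, and $F_{i-1}=-1$ otherwise.

Thus $K$ consists of $S_{k+1}$ and the basic columns of the levels with digit 1, including level $l$. It has $s(v)+1$ members, and exactly one is the right choice. Success requires the right choice for every $v=2^k-1,\dots,1$. By Lemma 1 this has probability $P$.

Now suppose block $j$ begins negative, with $S_g$ missing. We claim that its basis always consists of $N,S_1,\dots,S_{g-1}$ and columns of levels above $g$.

While this is so, the latter columns form a basis for the rows above $g$. They determine the prices of those rows, and the calculation in Lemma 2, restricted to those rows, gives $|y_l|\le\gamma$ for $l>g$. Also $y_l=0$ for $l<g$, and $\beta\cdot y=1$. By (3),

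$$y_g>\frac1{2\cdot3^{k+1}}>(2k+1)\gamma.$$

For $l\le g$ it follows that $r(S_l)\le0$ and $r(X_l)\le\gamma+2k\gamma-y_g<0$.

An entering column therefore has level above $g$, and its vector $\bar a$ is a combination of those of the basic columns above $g$. Lemma 1 applies as before, with $K$ among those columns. This proves the claim. Level $g$ stays empty, so the phase does not succeed. ∎

**Lemma 4.** *Suppose phase $j$ begins properly and reaches $R_j$ without success. Then all steps in $R_j$ are degenerate. If that section is exhausted, phase $j+1$ begins properly.*

*Proof.* On reaching $R_j$, either $N^j$ is basic, or block $j$ uses only the types $S_l,X_l$ and has an empty level. In the first case $\beta\cdot y^j=1$. In the second, $|\beta\cdot y^j|<1/2$ by Lemma 2 and (3). Thus

$$r(T^j)=Mp_{j+1}+\beta\cdot y^j>0,$$

and the weight $G$ makes $T^j$ enter.

In the first case its direction in block $j$ is $z_T=1$, $z_N=-1$. Hence $K=\{N^j\}$, $\theta_j=M$, and $\pi=M+1$.

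In the second case (2) gives $\pi=\theta_j>0$, and the basic components of $z$ in block $j$ satisfy

$$z(S_l)+z(X_l)+2\sum_{h<l}z(X_h)=3^l\qquad(1\le l\le k+1).$$

Were they all nonnegative, we would have $z(X_h)\le3^h$ for every $h$. The equation of an empty level $g$ would then give $3^g\le2\sum_{h<g}3^h=3^g-3$. So $K$ is nonempty.

In either case Lemma 1 produces a $j$-layered basis containing $T^j$. At any such basis, (1) gives

$$p_j=1-Mp_{j+1}\le1-M. \tag{4}$$

Suppose that a column of block $j-1$ now enters, and write $z_N$ for the component of its direction on $N^{j-1}$. By Cramer's rule, the components of $z$ in that block have absolute value at most $D$ and a common denominator at most $D$. All yields are integer multiples of $\varepsilon/2$. Consequently

$$\theta_{j-1}\ne0\quad\Longrightarrow\quad(M-1)|\theta_{j-1}|\ge\frac{(M-1)\varepsilon}{2D}>D\ge|z_N|. \tag{5}$$

By (2), $p_j\theta_{j-1}-z_N>0$. With (4) and (5), this shows that either $\theta_{j-1}<0$, or $\theta_{j-1}=0$ and $z_N<0$. Yields are nonnegative, so in both cases some column of block $j-1$ is tied.

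In block $j$, the only component of $z$ that can be nonzero is $z_T=-\theta_{j-1}\ge0$. No column of that block is tied, and $\theta_j=-M\theta_{j-1}\ge0$. If $\theta_j>0$, then

$$\pi=(1-M)\theta_{j-1}-z_N>0$$

by (5). Lemma 1 again applies, and $T^j$ remains basic. The argument can be repeated for as long as $R_j$ is current.

When $R_j$ is exhausted, no $S_l^{j-1}$ and no $N^{j-1}$ is improving. Thus $y^{j-1}\ge0$ and $\beta\cdot y^{j-1}\le1$. By (1) and (4), every $X_l^{j-1}$ has negative reduced profit, and

$$r(T^{j-1})\le M(1-M)+1<0.$$

None of these columns is basic. Hence block $j-1$, which is block $j+2$, is idle. So is block $j+1$, and the next phase begins properly. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4, the stall cannot end before some phase succeeds. This proves (a).

Every phase contains a step, and succeeds with conditional probability at most $P$. Thus the stall has more than $t$ steps with probability at least $(1-P)^t\ge1-tP$. Its expected length is at least $1/P$.

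Finally, pair each $v\in\{0,\dots,2^k-1\}$ with its binary complement. Since $(s+1)(k-s+1)\ge k+1$ for $0\le s\le k$, we obtain $1/P\ge(k+1)^{2^{k-1}}$. ∎

The numerical example in the opening is the case $k=10$. Uniformity of the draws is not essential.

**Corollary.** *On the same program, with the same start and partial pricing, suppose the leaving rule always gives every tied column conditional probability at least $\eta>0$. Then the expected length of the stall is at least $(1-\eta)^{-(2^k-1)}$.*

Indeed, at each of the $2^k-1$ decisions needed for success, $S_{k+1}^j$ is tied and is a wrong choice.

## III. Proof of the Upper Bounds

In this section the entering rule is arbitrary and may depend on the whole history. Part (a) below is the argument of [1], made quantitative. Part (b) shows that the full strength of Theorem 1 requires a nonoptimal vertex. Its recursion on dimension and number of constraints is in the spirit of [10].

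**Theorem 2.** *For a program with $d$ equations and $n$ variables, the expected length of a stall under the random rule is at most $td^{\,t}$, where*

*(a) $t=\binom nd$ at any vertex;*

*(b) $t=\lceil(m+1)e^{\pi\sqrt{2m/3}}\rceil$, with $m=n-d$, at an optimal vertex.*

*In each case some way of choosing leaving columns ends the stall within $t$ steps, whatever improving columns enter.*

*Proof.* It suffices to prove the last sentence for every starting basis. The random rule agrees with such a strategy throughout its at most $t$ steps with probability at least $d^{-t}$. If it fails, the comparison can be started again.

For (a), use the lexicographic perturbation relative to the current basis [2]. It repeats no basis.

For (b), delete from the tableau the positive basic variables and their rows, since these variables cannot leave during the stall. A homogeneous program with $m$ nonbasic columns remains, and its optimum is zero. By duality, some $y$ satisfies $c_q-y\cdot a_q\le0$ for all $q$.

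For sets of columns $F\subseteq H$, let $Y(F,H)$ consist of the vectors $y$ satisfying these inequalities on $H$, with equality on $F$. Let $U(m,e)$ count the solutions of

$$t_1+2t_2+\dots+et_e\le m$$

in nonnegative integers. We prove the following claim by induction on $m+e$.

*Suppose the basis $L$ satisfies $F\subseteq L\subseteq H$, with $|H\setminus L|=m$ and $|L\setminus F|=e$, and that $Y(F,H)$ is nonempty. If only columns of $H$ enter, one can keep $F$ basic and allow fewer than $U(m,e)$ steps.*

For $y\in Y(F,H)$, the direction of an improving column of $H$ satisfies

$$0<c\cdot z=\sum_i z_i(c_i-y\cdot a_i).$$

Thus some column outside $F$ is always tied. If $e=0$, there can be no step.

Let $e>0$. Since $H$ contains a basis, $Y(F,H)$ has a vertex. At this vertex equality holds on a set $Q\subseteq H\setminus F$ of $e$ columns. If a member of $Q$ is basic, add it to $F$ and use induction.

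Otherwise $m\ge e$. Follow the strategy for $F$ and $H\setminus Q$ until a member of $Q$ enters, if one ever does. Let a column outside $F$ leave at that step, add the entering column to $F$, and use induction again. The number of steps is at most

$$[U(m-e,e)-1]+1+[U(m,e-1)-1]=U(m,e)-1.$$

This proves the claim. Take $F$ empty and $H$ the set of all columns. The classical bound $e^{\pi\sqrt{2i/3}}$ on the number of partitions of $i$ gives $U(m,e)\le t$. ∎

Theorems 1(b) and 2(a) together give the order $2^{2^{\Theta(n)}}$ stated in the summary.

We return to the networks of [1]. A basis consists of two disjoint trees, $T_A$ containing the source $A$ and $T_B$ containing the sink $B$, which together cover the nodes. Call an arc *blocked* in a direction if its flow cannot be increased in that direction. Any arc unblocked from $T_A$ to $T_B$ may enter, and it completes a chain from $A$ to $B$. In a degenerate step the tied arcs are those blocked along this chain.

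Watanabe, Tanaka and Watanabe [11] show that the maximal flow simplex method does not cycle. Under the random rule one can say more.

**Theorem 3.** *In a maximal flow problem with $\nu$ nodes and $a$ arcs, the expected length of a stall under the random rule is at most $(\nu-2)(a+1)$, for every entering rule.*

*Proof.* The flow is fixed during the stall. Let $W$ be the set of nodes reached from $A$ in $T_A$ without passing an arc in a blocked direction. The arcs on these paths are never tied, so $W$ never loses a node.

Let an arc enter from $u\in T_A$ to $v\in T_B$ in a degenerate step. If $u\in W$, the leaving arc lies in $T_B$, and $v$ joins $W$. This happens at most $\nu-2$ times.

If $u\notin W$, the chain leaves $W$ by a blocked tree arc. There are $\nu-2$ tree arcs, so this one is drawn with probability at least $1/(\nu-2)$. Once drawn, it cannot reenter during the stall: its end in $W$ stays in $T_A$, and it is blocked away from that end. There can be at most $a$ such removals. Hence the expected number of steps with $u\notin W$ is at most $(\nu-2)a$. ∎

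Thus drawing lots keeps stalls short in the problem for which Fulkerson and Dantzig proposed it. In a general program under partial pricing it can be exponentially worse than perturbation, even when perturbation is itself exponentially slow. A random perturbation drawn once and then retained does not have this defect, since it repeats no basis.

The lower bound uses partial pricing to keep the improving columns of other blocks waiting. We have not settled whether doubly exponential stalling can occur when the largest-coefficient rule examines all columns at every step.
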